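\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{bm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Counting Proof of the Max-Weight Guarantee for a Memory-Constrained Quantum Switch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a slotted quantum switch with finite memory, Mitrolaris, Banerjee and Ulukus state that their single-cardinality max-weight policy has an average age no larger than that of the best single-cardinality stationary randomized policy. We give a short proof from two facts: the gaps between services of a request add up to at most the elapsed time, and a maximum is at least a mean. No Lyapunov function or renewal theorem is needed. The resulting bound on the network-wide average age holds at every finite horizon and for every causal tie-breaking rule. If the upper limit in time is instead taken separately for each request, we prove the guarantee for stationary tie-breaking, and show by example that it can fail for time-varying tie-breaking.
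\end{abstract}

\section{Introduction}
Quantum key distribution and distributed quantum computing both consume entanglement shared by distant users. A quantum switch supplies it by creating a link-level entanglement (LLE) with each user in a group, and then swapping. Every LLE occupies a memory register, so a switch with few registers has to choose which groups to attend to in each slot.

Previous works have approached this choice through different metrics. In \cite{promponas}, the goal is throughput optimality. In \cite{source}, Mitrolaris, Banerjee and Ulukus measure the time since a request was last served, which they call the age of entanglement establishment (AoEE). Their main comparison result, \cite[Thm.~2]{source}, says that the single-cardinality max-weight (SMW) policy is at least as good as the optimal single-cardinality stationary randomized (SSR) policy. It is stated there without proof. The sequel \cite{index} turns to index policies, and we are not aware of a proof in print.

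The closest proof that we know is due to Kadota and Modiano \cite[Thm.~11]{kadota}, for a wireless network that serves one stream per slot. Their method carries over to the switch, and \cite{source} points to it. One introduces a linear Lyapunov function with tuned coefficients, computes its conditional drift, bounds the drift by that of a randomized policy, telescopes, and removes the end terms in the limit. The age of the randomized policy comes from the renewal-reward theorem. This leads us to ask:\\

\emph{How much of this apparatus does the guarantee need?}\\

The contributions of this work are as follows. We show that only the comparison of a maximum with a mean has to be kept. The rest of the drift argument is replaced by the remark that disjoint gaps inside $[0,T]$ have total length at most $T$. The proof (Theorem~\ref{thm:main}) bounds the network-wide average age at every horizon, for every causal tie-breaking rule, and starting from any SSR policy with positive probabilities. We also address a point of definition. Two long-term averages appear in \cite{source}, one being the upper limit of a sum and the other a sum of upper limits. Theorem~\ref{thm:main} settles the first. Theorem~\ref{thm:ties} settles the second for stationary tie-breaking, and Section~\ref{sec:example} shows that the second version is false if ties may be broken in an arbitrary time-varying way. No result of \cite{source} is assumed.

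The ingredients have a history. Our count is a one-sided, sample-path form of the conservation law for age of Talak, Kadota, Karaman and Modiano \cite[Lem.~1]{talak}, who state it as a limit and apply it to peak age. The comparison with a randomized policy is the usual max-weight step, as in \cite{kadota}. What we add is their direct combination, which needs neither a drift nor the limiting form of the law, and the treatment of ties.

\section{System Model}
We use the model of \cite{source}. The switch has $M$ registers, and the requests are $\mathcal{R}=\{1,\ldots,R\}$. Request $r$ involves a set $\mathcal{G}(r)$ of users and takes up $|\mathcal{G}(r)|\leq M$ registers; this number is its cardinality. We write $\Lambda$ for the set of cardinalities and $\mathcal{C}(\lambda)$ for the requests of cardinality $\lambda$. At most $M_\lambda=\min\{|\mathcal{C}(\lambda)|,\lfloor M/\lambda\rfloor\}$ of these fit in the memory together.

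In slot $t=1,2,\ldots$, a causal policy schedules a set $x(t)$ of requests that fits in the memory. User $i$ obtains an LLE with probability $p_i>0$, and a swap among $\lambda$ users succeeds with probability $q_\lambda>0$. All attempts are independent, and no LLE outlives its slot. Thus, given the past and $x(t)$, a scheduled request $r\in\mathcal{C}(\lambda)$ is served with probability
\begin{align}
s_r=q_\lambda v(r), \qquad v(r)=\prod_{i\in\mathcal{G}(r)}p_i .
\end{align}
Let $u_r(t)$ and $d_r(t)$ be the indicators that $r$ is scheduled and served in slot $t$, respectively. The age of $r$ is $h_r(t)=t-\tau$, where $\tau$ is the last slot before $t$ in which $r$ was served, or $\tau=0$ if there is none. The age is known before the slot begins, so
\begin{align}
\E[d_r(t)h_r(t)]=s_r\,\E[u_r(t)h_r(t)], \label{eq:success}
\end{align}
and likewise with $h_r(t)^2$ in place of $h_r(t)$. All expectations are finite because $h_r(t)\leq t$.

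For a policy $\bm\pi$, let $A_r^{\bm\pi}(T)=\frac1T\sum_{t=1}^T\E[h_r(t)]$, and define
\begin{align}
J^{\bm\pi}&=\limsup_{T\to\infty}\frac1R\sum_{r}A_r^{\bm\pi}(T), \\
\Delta^{\bm\pi}&=\frac1R\sum_{r}\limsup_{T\to\infty}A_r^{\bm\pi}(T).
\end{align}
These are the objective (6) and the average age (5) of \cite{source}, where they are treated as the same quantity. They agree whenever every $A_r^{\bm\pi}(T)$ converges.

\section{Main Results}
\subsection{Single-Cardinality Stationary Randomized Policies}

\begin{definition}[\cite{source}]
An SSR policy $\bm\mu$ acts independently of the past in every slot. It draws $\lambda$ from a distribution $\mu^{(0)}$ on $\Lambda$, and then schedules a random $M_\lambda$-element subset of $\mathcal{C}(\lambda)$ that contains $r$ with probability $\mu^{(\lambda)}(r)$. We call $\bm\mu$ positive if all $\mu^{(0)}(\lambda)$ and $\mu^{(\lambda)}(r)$ are positive.
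\end{definition}

Any marginals in $[0,1]$ with sum $M_\lambda$ can be realized by systematic sampling \cite{madow}: lay half-open intervals of these lengths end to end on $[0,M_\lambda)$, and take those hit by $U+\mathbb{Z}$, with $U$ uniform on $[0,1)$. For $r\in\mathcal{C}(\lambda)$, write
\begin{align}
\sigma_r=\mu^{(0)}(\lambda)\,\mu^{(\lambda)}(r), \qquad \rho_r=\sigma_r s_r
\end{align}
for the probabilities that $\bm\mu$ schedules and serves $r$ in a slot. The following evaluation is standard; see \cite{talak}.

\begin{lemma}\label{lem:ssr}
Every SSR policy has $J^{\bm\mu}=\Delta^{\bm\mu}=\frac1R\sum_r 1/\rho_r$, where $1/0=\infty$.
\end{lemma}
\begin{proof}
For $0\leq j<t$, we have $h_r(t)>j$ exactly when $r$ is not served in the $j$ slots before $t$. Hence $\E[h_r(t)]=\sum_{j=0}^{t-1}(1-\rho_r)^j\to1/\rho_r$.
\end{proof}

The next statement is \cite[Thm.~1]{source}. Our comparison does not depend on it. We include it to confirm that the parameters in the SMW policy of \cite{source} are those of the optimal SSR policy.

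\begin{theorem}\label{thm:opt}
The optimal SSR policy $\bm\mu^\star$ is positive, with
\begin{align}
\mu^{\star(\lambda)}(r)&=\min\Big\{1,\big(\gamma^{(\lambda)}v(r)\big)^{-1/2}\Big\},\\
\mu^{\star(0)}(\lambda)&\propto\sqrt{f^\star_\lambda/q_\lambda}.
\end{align}
Here $\gamma^{(\lambda)}>0$ makes the marginals sum to $M_\lambda$, and $f_\lambda^\star=\sum_{r\in\mathcal{C}(\lambda)}1/(\mu^{\star(\lambda)}(r)v(r))$.
\end{theorem}
\begin{proof}
For $c_i,\gamma>0$, the unique minimizer of $c_i/y+\gamma y$ on $(0,1]$ is $y_i=\min\{1,\sqrt{c_i/\gamma}\}$. Adding over $i=1,\ldots,n$, the vector $(y_i)$ uniquely minimizes $\sum_i c_i/y_i$ among vectors in $(0,1]^n$ with the same sum. By continuity in $\gamma$, this sum takes every value in $(0,n]$. In Lemma~\ref{lem:ssr}, apply this first within each $\mathcal{C}(\lambda)$, with $c_r=1/v(r)$ and sum $M_\lambda$. Then apply it across $\Lambda$, with $c_\lambda=f_\lambda^\star/q_\lambda$ and $\sqrt\gamma=\sum_\lambda\sqrt{c_\lambda}$, which gives sum $1$.
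\end{proof}

\subsection{Single-Cardinality Max-Weight Policy}

\begin{definition}
Given a positive SSR policy $\bm\mu$, the associated SMW policy $\bm\psi$ draws $\lambda$ from $\mu^{(0)}$ in every slot, independently of the past. It then schedules $M_\lambda$ requests of $\mathcal{C}(\lambda)$ with the largest weights $h_r(t)/\mu^{(\lambda)}(r)$. Ties are broken by any causal rule.
\end{definition}

The policy of \cite{source} is the case $\bm\mu=\bm\mu^\star$. The idea of the proof is to pay the switch $h_r(t)/\rho_r$ whenever it serves $r$. Whatever it does, it earns at most $T/\rho_r$ from $r$ in $T$ slots. On the other hand, the randomized choice earns the current total age in expectation, and the max-weight choice earns no less.

\begin{theorem}\label{thm:main}
For every positive SSR policy $\bm\mu$, every causal tie-breaking rule and every $T\geq1$,
\begin{align}
\frac1R\sum_r A_r^{\bm\psi}(T)\leq\Delta^{\bm\mu}. \label{eq:main}
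\end{align}
In particular, $J^{\bm\psi}\leq J^{\bm\mu}$.
\end{theorem}
\begin{proof}
All ages are those of $\bm\psi$. The ages of $r$ at its service times are the gaps between consecutive services, starting from time $0$. Therefore
\begin{align}
\sum_{t=1}^T d_r(t)h_r(t)\leq T. \label{eq:count}
\end{align}
Given the ages and the drawn $\lambda$, the weight of the heaviest $M_\lambda$-subset is at least the mean weight of the subset that $\bm\mu$ would pick:
\begin{align}
\sum_{r\in\mathcal{C}(\lambda)}h_r(t)\leq\sum_{r\in x(t)}\frac{h_r(t)}{\mu^{(\lambda)}(r)}. \label{eq:max}
\end{align}
Divide by $\mu^{(0)}(\lambda)$ and take expectations. Since $\lambda$ has law $\mu^{(0)}$ and is independent of the ages, this and \eqref{eq:success} give
\begin{align}
\sum_r\E[h_r(t)]&\leq\sum_r\frac{\E[u_r(t)h_r(t)]}{\sigma_r}\nonumber\\
&=\sum_r\frac{\E[d_r(t)h_r(t)]}{\rho_r}. \label{eq:slot}
\end{align}
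Sum over $t\leq T$. By \eqref{eq:count}, the right side is at most $T\sum_r1/\rho_r$, which is $TR\Delta^{\bm\mu}$ by Lemma~\ref{lem:ssr}.
\end{proof}

The link with the drift method is that \eqref{eq:count} also follows by telescoping the age recursion, as in \cite{talak}. Reading it directly off the sample path leaves no potential function to choose, no drift to compute and no end terms to control.

\subsection{Averaging Each Request Separately}\label{subsec:ties}
Theorem~\ref{thm:main} proves the guarantee for the objective $J$. To obtain it for $\Delta$, we need the individual averages to converge. The drift argument faces the same issue, since it too bounds only the sum of the ages.

Call a tie-breaking rule \emph{stationary} if the law of its choice depends only on the current ages and the drawn cardinality. Preferring the lowest index and choosing uniformly at random are both stationary. We use one textbook fact \cite[Sec.~6.6]{durrett}: for a time-homogeneous Markov chain $(X_t)$ on a countable set, started at a fixed state, $\frac1T\sum_{t=1}^T\mathbb{P}(X_t=a)$ converges for every state $a$. The relation between squared gaps and average age used below is also familiar; see \cite[Lem.~2]{talak}.

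\begin{theorem}\label{thm:ties}
For every positive SSR policy $\bm\mu$ and every stationary tie-breaking rule, each $A_r^{\bm\psi}(T)$ converges. Consequently, $\Delta^{\bm\psi}=J^{\bm\psi}\leq\Delta^{\bm\mu}$.
\end{theorem}
\begin{proof}
Squaring the weights preserves their order, so \eqref{eq:max} remains true with each term on both sides multiplied by its weight $h_r(t)/\mu^{(\lambda)}(r)$. Let $\rho=\min_r\rho_r$, so that $\rho\leq\mu^{(\lambda)}(r)\leq1$. The step leading to \eqref{eq:slot} now gives
\begin{align}
\sum_r\E[h_r(t)^2]\leq\rho^{-2}\sum_r\E[d_r(t)h_r(t)^2].
\end{align}
The ages during a gap of length $g$ are $1,\ldots,g$, and they sum to at least $g^2/2$. Thus $\sum_{t\leq T}d_r(t)h_r(t)^2\leq2\sum_{t\leq T}h_r(t)$, and by \eqref{eq:main},
\begin{align}
\frac1T\sum_{t=1}^T\sum_r\E[h_r(t)^2]\leq B:=2R\Delta^{\bm\mu}/\rho^2. \label{eq:second}
\end{align}

Under a stationary rule, the age vector $\bm h(t)$ is a time-homogeneous Markov chain. Hence $\nu_T(\bm a)=\frac1T\sum_{t\leq T}\mathbb{P}(\bm h(t)=\bm a)$ converges for each $\bm a$. Fix $K\geq1$ and split the sum $A_r^{\bm\psi}(T)=\sum_{\bm a}a_r\nu_T(\bm a)$. The finitely many terms with $\max_j a_j\leq K$ converge. In the others, $a_r\leq\sum_j a_j^2/K$, so by \eqref{eq:second} they total at most $B/K$. The upper and lower limits of $A_r^{\bm\psi}(T)$ therefore differ by at most $B/K$. Let $K\to\infty$.
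\end{proof}

\section{Numerical Example}\label{sec:example}
In this section, we show with an exactly solvable switch that Theorem~\ref{thm:ties} needs a condition on ties. Take four bipartite requests and $M=6$, and let all LLE attempts and swaps succeed with probability one. Three requests fit in the memory, so $\mu^{\star(2)}(r)=3/4$ and $\Delta^{\bm\mu^\star}=4/3$.

In each slot, the SMW policy leaves out one request of smallest age. From the second slot on, the request left out in the previous slot has age $2$, and the other three have age $1$. The possible schedules are therefore exactly those that never leave out the same request twice in a row. All of them have $J^{\bm\psi}=5/4<4/3$, in agreement with Theorem~\ref{thm:main}.

Now divide time into phases, with phase $j$ lasting $j!$ slots. Leave out requests $1$ and $2$ alternately in odd phases, and requests $3$ and $4$ alternately in even phases. At the end of phase $j$, the fraction of elapsed time spent in that phase tends to one as $j\to\infty$. Each request then has $\limsup_T A_r^{\bm\psi}(T)=3/2$, and
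\begin{align}
\Delta^{\bm\psi}=3/2>4/3=\Delta^{\bm\mu^\star}.
\end{align}

Thus, the inequality of \cite[Thm.~2]{source} cannot be read with both separate upper limits and unrestricted time-varying tie-breaking. It holds for $J$ under every causal rule, and for $\Delta$ under every stationary rule.

\end{document}
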